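# A square-root law for the shrinkage step-size in descent methods for ℓ₂–ℓ₁ sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized shrinkage conjugate gradient method (`GSCG`) of Esmaeili, Shabani and Kimiaei has an $O(1/k)$ rate on convex problems and an R-linear rate on strongly convex ones. We determine, up to absolute constants, how far these rates can be improved on $\ell_1$-regularized least squares problems whose Hessian is bounded by $L$. We consider all methods that move in the span of the shrinkage directions computed at their own iterates, use shrinkage step-sizes of at most $\bar\tau\ge 1/L$, and keep the objective gap below a fixed multiple of its initial value. The best worst-case error after $K$ iterations has order $LD^2/(K\min\{K,\sqrt{L\bar\tau}\})$, where $D$ is the diameter of the initial level set. For a condition number $\kappa\ge2$, the best complexity has order $(\sqrt\kappa+\kappa/\sqrt{L\bar\tau})\log(1/\varepsilon)$. For each $K$, the lower bound comes from one problem of dimension $O(K^2)$ with a nonzero starting point. The upper bounds are attained by an explicit monotone method.

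**Keywords** $\ell_1$-Minimization · Shrinkage operator · Generalized conjugate gradient method · Lower complexity bound · Polynomials with nonnegative coefficients

**Mathematics Subject Classification** 65K05 · 90C25 · 90C60 · 41A17

## 1 Introduction

Let $f$ be smooth and convex, let $\mu>0$, and consider

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+h(x),\qquad h(x):=\mu\|x\|_1. \tag{1}$$

The main instance in sparse recovery is

$$f(x)=\tfrac12\|Ax-b\|^2,\qquad Q:=A^TA\preceq LI. \tag{2}$$

Esmaeili, Shabani and Kimiaei [8] proposed `GSCG` to accelerate the iterative shrinkage-thresholding algorithm (`ISTA`) in two ways. They add a multiple of the previous direction to the shrinkage direction, and a multiple of the previous shrinkage step-size to the current one. The rates they prove have the same order in $k$ as those of `ISTA`. We ask what the best possible choice of directions and step-sizes could achieve.

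**Contribution** For problem (2), we answer this question within a class that allows unlimited memory and coefficients chosen with full knowledge of the problem (Definition 1). If the shrinkage step-sizes are at most $\bar\tau\ge1/L$, the optimal worst-case error after $K$ iterations is

$$\Theta\left(\frac{LD^2}{K\min\{K,\sqrt{L\bar\tau}\}}\right). \tag{3}$$

The gain over `ISTA` is therefore the *square root* of the largest normalized step-size, and the rate $K^{-2}$ requires step-sizes of order $K^2/L$. In particular, the step-size recursion of [8] cannot give an order better than $K^{-3/2}$ for any coefficients in $[0,1]$.

In the strongly convex case we obtain an explicit lower bound on the convergence factor. It passes continuously from the steepest descent factor $\frac{\kappa-1}{\kappa+1}$ to the conjugate gradient (CG) factor $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ as $\bar\tau$ grows.

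The lower bounds also apply to (1), since it contains (2). Their instances depend on $K$ and do not start at the origin. The matching upper bounds use that $f$ is quadratic.

**Organization** Section 2 discusses earlier work, and Sect. 3 reviews `GSCG`. The hard problem is constructed in Sect. 4 and the matching method in Sect. 5. Section 6 derives the rates, and Sect. 7 concludes.

**Preliminaries** With $\mathcal S_\nu(x):=\operatorname{sgn}(x)\odot\max\{|x|-\nu,0\}$, the *shrinkage direction* with step-size $\tau>0$ is

$$d_\tau(x):=\mathcal S_{\mu\tau}(x-\tau\nabla f(x))-x .$$

The vector $d=d_\tau(x)$ minimizes $\langle\nabla f(x),d\rangle+h(x+d)+\|d\|^2/(2\tau)$. Hence

$$-\nabla f(x)-d/\tau\in\partial h(x+d),\tag{4}$$

$$\langle\nabla f(x),d\rangle+h(x+d)-h(x)\le-\|d\|^2/(2\tau).\tag{5}$$

**Definition 1** Let $\bar\tau>0$ and $\Lambda\ge1$. A run $x_0,\dots,x_K$ is *$(\bar\tau,\Lambda)$-admissible* if, for $1\le k\le K$,

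(A1) $x_k\in x_0+\operatorname{span}\{d_\tau(x_j)\mid 0\le j<k,\ 0<\tau\le\bar\tau\}$;

(A2) $F(x_k)-F^*\le\Lambda\,(F(x_0)-F^*)$.

**Notation** We write $x^*$ for a minimizer, $F^*:=F(x^*)$ and $F_k:=F(x_k)$. The diameter of the compact set $\{x\mid F(x)\le F_0\}$ is $D$. For $B\succeq0$, we put $\langle x,y\rangle_B:=\langle Bx,y\rangle$ and $\|x\|_B^2:=\langle x,x\rangle_B$. Inequalities between vectors are componentwise, $x^-:=\max\{-x,0\}$, and $\mathbf 1$ is the vector of ones.

## 2 Related algorithms

We list the closest methods and the bounds known for them.

(i) `ISTA` [6], `SpaRSA` [19] with fixed $\mu$, and the monotone version of `TwIST` [3] generate admissible runs. The analysis of `GSCG` follows the $O(1/k)$ and R-linear estimates for `SpaRSA` in [9].

(ii) Shrinkage directions are used in CG formulas in [10, 13] and in subspace minimization in [20]. Definition 1 covers such schemes when they use no other directions, have bounded shrinkage step-sizes, and include a monotone or max-type line search.

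(iii) `FISTA` [2] has the rate $O(1/k^2)$ with $\tau=1/L$, but its shrinkage steps start at extrapolated points that need not satisfy (A2). The accelerated method of [1] uses long proximal steps and convex combinations. It evaluates the gradient at one point and centers the proximal step at another, so it need not satisfy (A1).

(iv) The classical lower bounds [14, 15] and the exact composite bound [11] have order $1/k^2$. They concern larger classes of methods and do not involve $\bar\tau$.

(v) Silver step-sizes accelerate the proximal gradient method without momentum [4], and their exponent is sharp for gradient descent with prescribed step-sizes [12]. For gradient descent with step-sizes of at most $\bar\tau$, an elementary example gives a lower bound of order $\|x_0-x^*\|^2/(\bar\tau k)$; see [21, Sect. 3.1]. For $L\bar\tau\le k^2$, our lower bound is larger by a factor of order $\sqrt{L\bar\tau}$, and it holds for every admissible run.

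Several tools below are classical. Tridiagonal worst-case problems appear in [15], and the reduction to a polynomial approximation problem in [14]. Lemma 2 is a Bernstein–Walsh estimate; see [7] for its use in matrix iterations and [5] for polynomial inequalities under sign constraints. Our method uses Nesterov's momentum [15], a variant of the function-value restart of [16], and the surrogate metric of [6].

## 3 Review of `GSCG`

`GSCG` sets $x_{k+1}=x_k+\alpha_kd_k$, with a nonmonotone Armijo rule that ensures $F_k\le F_0$. Let $d_k^s$ be the shrinkage direction at $x_k$, and let $\tau_k^{\rm sbb}\le\tau_{\max}$ be the safeguarded Barzilai–Borwein step-size. The method takes $d_k=d_k^s+\beta_kd_{k-1}$, with $\beta_k>0$ and $\tau_k=\tau_k^{\rm sbb}$, when both of the following tests hold:

$$\texttt{dCon}:\ \langle\nabla f(x_k),d_{k-1}\rangle+\mu\|d_{k-1}\|_1<0,\qquad \texttt{nCon}:\ \|d_k^s+\beta_kd_{k-1}\|\le\|d_k^s\| .$$

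Otherwise it takes $d_k=d_k^s$ with the *CG step-size*

$$\tau_k=\tau_k^{\rm sbb}+\omega\gamma_k\tau_{k-1},\qquad \omega\in(0,1),\quad \gamma_k\in(0,1].\tag{6}$$

By induction, $\tau_k\le\bar\tau:=\max\{\tau_0,\tau_{\max}/(1-\omega)\}$. Thus the runs of `GSCG` are $(\bar\tau,1)$-admissible. A lower bound for the published iteration alone would say little about CG directions, for the following reason.

**Lemma 1** *The tests `dCon` and `nCon` never hold together.*

*Proof* By (4), $d_k^s=-\tau_k(\nabla f(x_k)+p)$ with $\|p\|_\infty\le\mu$. Hence `dCon` gives $\langle d_k^s,d_{k-1}\rangle>0$, so that $\|d_k^s+\beta_kd_{k-1}\|>\|d_k^s\|$. □

Definition 1 still applies if the tests are changed or removed and $\beta_k$ is chosen arbitrarily, provided the line search ensures (A2).

## 4 Our example

Fix $0<\ell<L$, $\kappa:=L/\ell$, $\bar\tau\ge1/L$ and $K\ge1$. Define

$$q:=\begin{cases}1-\ell\bar\tau & \text{if }\bar\tau\le\dfrac2{L+\ell},\\[2mm] \exp\left(-2\operatorname{arsinh}\dfrac{\sqrt{\min\{L\bar\tau,\kappa\}-1}}{\kappa-1}\right)&\text{otherwise.}\end{cases}$$

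This function of $\bar\tau$ is continuous. It equals $\frac{\kappa-1}{\kappa+1}$ at $\bar\tau=\frac2{L+\ell}$, and $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ for $\bar\tau\ge1/\ell$. Since $\ln\frac{\kappa+1}{\kappa-1}\le\frac2{\kappa-1}$ and $\operatorname{arsinh}y\le y$ for $y\ge0$, we have in both cases

$$\ln\frac1q\le\frac{2\sqrt{\min\{L\bar\tau,\kappa\}}}{\kappa-1}.\tag{7}$$

The example consists of one main block, which carries almost all of the error, and $K$ small *guard blocks*. By (A1), a method must use the same linear combination in every block. The kinks of the guard blocks then restrict the polynomial that it can apply to the main block. Until Theorem 1 we assume $1/L<\bar\tau<1/\ell$.

### 4.1 Polynomials with nonnegative coefficients

Let $\mathcal P$ be the set of polynomials $P$ of degree at most $K$ with nonnegative coefficients and $P(1)=1$.

**Lemma 2** *Every $P\in\mathcal P$ satisfies $\max_{\lambda\in[\ell,L]}|P(1-\bar\tau\lambda)|\ge q^K$.*

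*Proof* Put $a:=1-\bar\tau\ell\in(0,1)$ and $c:=\bar\tau L-1>0$, and let $m$ be the maximum of $|P|$ on $[-c,a]$. We consider two cases.

(i) If $c\le a$, then $\bar\tau\le2/(L+\ell)$ and $m\ge P(a)\ge a^K=q^K$.

(ii) Let $c>a$. For complex $|w|\le a$ we have $|P(w)|\le P(a)\le m$. Thus $|P|\le m$ on the set

$$Z:=\{w\in\mathbb C\mid |w|\le a\}\cup[-c,-a].$$

The Joukowski map $w\mapsto(w-a)^2/(aw)$ sends the complement of $Z$ conformally onto the complement of $[-(a+c)^2/(ac),0]$. Therefore

$$\frac{(\Phi(w)-1)^2}{4\Phi(w)}=\frac{c\,(w-a)^2}{(a+c)^2\,w},\qquad|\Phi(w)|>1,$$

defines a conformal map $\Phi$ of the complement of $Z$ onto the exterior of the unit disc, with a simple pole at infinity. The function $P/\Phi^K$ is analytic outside $Z$, including at infinity, and $|\Phi|\to1$ at the boundary of $Z$. The maximum principle gives $1=P(1)\le m\,\Phi(1)^K$.

At $w=1$, the right side of the defining equation is $(L\bar\tau-1)/(\kappa-1)^2$ and the left side is $\sinh^2(\frac12\ln\Phi(1))$. Hence $\Phi(1)=1/q$. □

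**Lemma 3** *There are $n_0\le2K+1$ points $\lambda_j\in[\ell,L]$ and weights $\nu_j>0$ with sum one such that*

$$\Psi(P):=\sum_{j=1}^{n_0}\nu_jP(1-\bar\tau\lambda_j)^2\ge q^{2K}\qquad\text{for all }P\in\mathcal P.$$

*Proof* For a probability measure $\nu$ on $[\ell,L]$, the integral $\int P(1-\bar\tau\lambda)^2\,d\nu$ is convex in $P$ and affine in the moments of $\nu$ of orders $1,\dots,2K$. These moments range over the convex hull of a compact curve in $\mathbb R^{2K}$. For a continuous convex–concave function on a product of convex sets, one of them compact, infimum and supremum may be exchanged [17]. By Lemma 2, one moment vector therefore gives the bound for all $P$. By Carathéodory's theorem, it is realized with at most $2K+1$ atoms. □

### 4.2 The test problem

Let $J$ be the adjacency matrix of the path with vertices $0,\dots,K$, and let $\mathbf e$ be the unit vector of vertex $0$. Choose $\epsilon\in(0,\frac12]$ so small that $G:=(I-\epsilon J)/\bar\tau$ has its spectrum in $[\ell,L]$ and $K\epsilon^2\le2\bar\tau$. Given $\Lambda\ge1$, put

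$$\delta:=\frac{\epsilon^{K+2}}{K+1},\qquad\mu:=\frac\Lambda\delta,\qquad B:=2L\bar\tau\sqrt{\Lambda/\ell}.$$

We split vectors into blocks $x_{(0)},\dots,x_{(K)}$. A block diagonal matrix $Q$ and vectors $x^*$ and $z$ are defined as follows.

| Block | $Q_{(i)}$ | $x^*_{(i)}$ | $z_{(i)}$ |
|---|---|---|---|
| $i=0$ | $\operatorname{diag}(\lambda_j)$ | $B\mathbf 1$ | $(\sqrt{2\nu_j/\lambda_j})_j$ |
| $1\le i\le K$ | $G$ | $i\delta\mathbf 1$ | $\epsilon\mathbf e$ |

Set $A:=Q^{1/2}$, $b:=Ax^*+\mu A^{-1}\mathbf 1$ and $x_0:=x^*+z$. Then $\nabla f(x)=Q(x-x^*)-\mu\mathbf 1$ and

$$F(x)-F(x^*)=\tfrac12\|x-x^*\|_Q^2+2\mu\|x^-\|_1.\tag{8}$$

Thus $x^*$ is the minimizer, and $F_0-F^*=1+K\epsilon^2/(2\bar\tau)\le2$. By (A2) and (8), every iterate of an admissible run satisfies

$$x_k\ge-\delta\mathbf 1,\qquad\|x_k-x^*\|\le2\sqrt{\Lambda/\ell}.\tag{9}$$

Write $W:=I-\bar\tau Q$, so that $W_{(i)}=\epsilon J$ for $i\ge1$. The next lemma shows that each iteration can spoil at most one more guard block.

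**Lemma 4** *Suppose that $x_0,\dots,x_K$ is $(\bar\tau,\Lambda)$-admissible. For each $k\le K$ there is a real polynomial $P$ of degree at most $K$, with $P(1)=1$, such that*

$$(x_k-x^*)_{(0)}=P(W_{(0)})z_{(0)},\qquad P(\epsilon J)\mathbf e\ge-\epsilon^{K+1}\mathbf 1 .$$

*Proof* Let $V_k$ be the set of vectors $d$ for which one polynomial $R$, of degree at most $k$ and with $R(1)=0$, satisfies $d_{(i)}=R(W_{(i)})z_{(i)}$ for $i=0$ and all $k\le i\le K$. These sets are linear subspaces, and $V_k\subset V_{k+1}$.

Suppose that $x_k\in x_0+V_k$, and put $P:=1+R$. Then

$$P(\epsilon J)\,\epsilon\mathbf e\ge-(k+1)\delta\mathbf 1 .\tag{10}$$

For $k=0$ this holds because $P=1$. For $k\ge1$, the left side equals $(x_k)_{(k)}-k\delta\mathbf 1$, and (9) applies.

Now let $k<K$ and $0<\tau\le\bar\tau$, and set $y:=x^*+(I-\tau Q)(x_k-x^*)$. The matrix

$$I-\tau G=(1-\tau/\bar\tau)I+(\tau/\bar\tau)\,\epsilon J$$

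has nonnegative entries and row sums of at most one. Hence (10) gives $y_{(i)}\ge(i-k-1)\delta\mathbf 1\ge0$ for $i>k$. Also $y_{(0)}\ge0$, by (9) and $\|I-\tau Q\|\le L\bar\tau$.

We have $x_k-\tau\nabla f(x_k)=y+\tau\mu\mathbf 1$, so the shrinkage operator returns $y$ on all these blocks. On them,

$$d_\tau(x_k)=-\tau Q(x_k-x^*)=(\tau/\bar\tau)(W-I)P(W)z .$$

Thus $d_\tau(x_k)\in V_{k+1}$. By (A1) and induction, $x_k\in x_0+V_k\subset x_0+V_K$ for all $k\le K$. The argument for (10), applied to block $K$, gives the stated inequality because $(K+1)\delta=\epsilon^{K+2}$. □

**Theorem 1** *Suppose that $0<\ell<L$, $\bar\tau\ge1/L$, $\Lambda\ge1$, $K\ge1$ and $\varepsilon\in(0,1)$. There are a problem (2), with $n\le K^2+3K+1$ and $\ell I\preceq Q\preceq LI$, and a point $x_0\ne x^*$ such that every $(\bar\tau,\Lambda)$-admissible run from $x_0$ satisfies*

$$F_k-F^*\ge(1-\varepsilon)\,q^{2K}(F_0-F^*),\qquad0\le k\le K.$$

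*Proof* We consider three cases.

(i) Let $1/L<\bar\tau<1/\ell$, and let $P(w)=\sum_jc_jw^j$ be the polynomial of Lemma 4. The entry $(J^l)_{j0}$ vanishes for $l<j$, equals one for $l=j$, and lies in $[0,2^K]$ for $l\le K$. Entry $j$ of the inequality in Lemma 4 therefore gives

$$c_j\epsilon^j+2^K\epsilon^{j+1}\|c\|_1\ge-\epsilon^{K+1}.$$

Since $\|c\|_1\ge1$, it follows that $c_j\ge-2^{K+1}\epsilon\|c\|_1$. Using $\sum_jc_j=1$, we obtain

$$\|c\|_1=1+2\|c^-\|_1\le1+(K+1)2^{K+2}\epsilon\|c\|_1 .$$

As $\epsilon\to0$, we thus have $\|c\|_1\to1$ and $\|c^-\|_1\to0$, uniformly over all admissible runs. So the distance from $P$ to the compact set $\mathcal P$ tends to zero uniformly. The function $\Psi$ is continuous and does not depend on $\epsilon$. By (8) and Lemma 3,

$$F_k-F^*\ge\Psi(P)\ge q^{2K}-o(1).$$

Since $F_0-F^*\to1$, a sufficiently small $\epsilon$ proves the claim.

(ii) If $\bar\tau=1/L$, apply (i) to a slightly larger bound and use the continuity of $q$.

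(iii) If $\bar\tau\ge1/\ell$, omit the guard blocks, take $\mu=1$, and let $\mathcal P$ consist of all real polynomials of degree at most $K$ with $P(1)=1$. Lemma 2 becomes the classical Chebyshev bound. Lemma 3 and the main-block part of Lemma 4 keep their proofs, and give $F_k-F^*\ge q^{2K}$ with $F_0-F^*=1$. □

*Remark 1* For $\bar\tau\le2/(L+\ell)$ and $\ell I\preceq Q\preceq LI$, `ISTA` with step-size $\bar\tau$ satisfies $F_K-F^*\le(1-\ell\bar\tau)^{2K}(F_0-F^*)$ [18]. Theorem 1 is therefore exact for $1/L\le\bar\tau\le2/(L+\ell)$, including its constant.

## 5 Our method

Consider any problem (2). Put $\eta:=1/(2L)$ and $a_k:=1+k/16$. The method is controlled by a sequence with

$$s_0=1,\qquad s_{k-1}\le s_k\le\frac{a_k}{a_{k-1}}\,s_{k-1},\tag{11}$$

so that $1\le s_k\le a_k$. It computes a long shrinkage step and takes only a small fraction of it.

### 5.1 Algorithm

**Algorithm 1: `LSCG` (long-step shrinkage conjugate gradient algorithm)**

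Set $u_0:=w_0:=x_0+d_\eta(x_0)$. For $k=1,2,\dots$:

1. Set $\theta_k:=(1+s_k^2)^{-1/2}$ and $\tau_k:=\eta/\theta_k^2$.
2. Set $x_k:=(u_{k-1}+\theta_kw_{k-1})/(1+\theta_k)$.
3. If $F(x_k)>F(u_{k-1})$, reset $w_{k-1}:=u_{k-1}$ and $x_k:=u_{k-1}$.
4. Set $v_k:=x_k+d_{\tau_k}(x_k)$.
5. Set $w_k:=(1-\theta_k)w_{k-1}+\theta_kv_k$ and $u_k:=(1-\theta_k)u_{k-1}+\theta_kw_k$.

Lines 2–5 give $u_k=x_k+\theta_k^2d_{\tau_k}(x_k)$. This also holds for $k=0$ with $\theta_0:=1$ and $\tau_0:=\eta$. Moreover, $x_{k+1}-u_k$ is a nonnegative multiple of $u_k-u_{k-1}$ for $k\ge1$, so Line 3 acts as a descent condition on the previous direction. Each iteration uses one gradient and one shrinkage.

**Lemma 5** *`LSCG` satisfies $F_{k+1}\le F(u_k)\le F_k$ and $\tau_k\le s_k^2/L$. Its run $x_0,\dots,x_K$ is $(s_{K-1}^2/L,1)$-admissible.*

*Proof* Let $d:=d_{\tau_k}(x_k)$ and $\alpha:=\theta_k^2$. Convexity of $h$ and (5) give

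$$F(u_k)-F_k\le\frac{\alpha}{2\tau_k}\,(L\alpha\tau_k-1)\|d\|^2\le0,$$

since $\alpha\tau_k=\eta$. Line 3 gives $F_{k+1}\le F(u_k)$. The bound on $\tau_k$ follows from $s_k\ge1$, and (A1) follows by induction. □

### 5.2 An energy function

Put $M:=I-\eta Q$, so that $0\prec M\preceq I$, and let $t_k:=\eta s_k^2$. For $k\ge1$ define

$$e_k:=w_k-u_k,\qquad r_k:=v_k-w_k,\qquad\sigma_k:=\frac{\theta_k}{1-\theta_k}\ge\frac1{s_k}.$$

For $k=0$ set $v_0:=u_0$, $e_0:=0$ and, as an exception, $r_0:=u_0-x_0$.

Let $p_k\in\partial h(v_k)$ be the subgradient in (4). With $d:=d_{\tau_k}(x_k)$, we have $\nabla f(u_k)=\nabla f(x_k)+\theta_k^2Qd$, and so $p_k+\nabla f(u_k)=-Md/\tau_k$. For $k\ge1$, also $e_k+r_k=(1-\theta_k^2)d$ and $t_k=(1-\theta_k^2)\tau_k$. Hence, for all $k\ge0$,

$$p_k+\nabla f(u_k)=-M(e_k+r_k)/t_k .\tag{12}$$

Define, before any reset of $w_k$,

$$\begin{aligned}
\Gamma_k&:=h(w_k)-h(v_k)-\langle p_k,w_k-v_k\rangle\ge0,\\
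E_k&:=2\Gamma_k+\tfrac12\|e_k\|_Q^2+\big(\|r_k\|_M^2+\tfrac12\|e_k\|_M^2\big)/t_k,\\
H_k&:=F(w_k)-F^*+E_k .
\end{aligned}$$

Since $a_k\le\frac{17}{16}a_{k-1}$, we have for $k\ge1$

$$\frac{a_k^2}{a_{k-1}^2}-1=\frac{a_k+a_{k-1}}{16a_{k-1}^2}\le\frac1{7a_k}\le\frac{\theta_k}4 .\tag{13}$$

**Lemma 6** *For $k\ge1$, we have $H_k+\frac{\sigma_k}2E_k\le H_{k-1}$.*

*Proof* Primed symbols have index $k$, unprimed symbols have index $k-1$, and $\sigma:=\sigma_k$. The proof has two parts.

(i) *A reset does not increase $H$.* No reset occurs for $k=1$, so let $k\ge2$. Put $\Delta:=\langle\nabla f(u),e\rangle+h(w)-h(u)$ and $\lambda:=\theta_k/(1+\theta_k)\le\frac12$. If a reset occurs, then

$$0<F(u+\lambda e)-F(u)\le\lambda\Delta+\tfrac{\lambda^2}2\|e\|_Q^2,$$

so that $\Delta>-\frac14\|e\|_Q^2$.

The reset replaces $(e,r)$ by $(0,e+r)$ and preserves (12). It lowers $F(w)$ by $\Delta+\frac12\|e\|_Q^2$. By (12), it lowers $\Gamma$ by $\Delta+\langle e+r,e\rangle_M/t$. In total it lowers $H$ by

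$$3\Delta+\|e\|_Q^2+\tfrac3{2t}\|e\|_M^2\ge0 .$$

From now on, unprimed symbols denote the values after Line 3.

(ii) *The step.* Line 5 gives

$$w'-w=\sigma r',\qquad u'-u=\sigma e',\qquad v'-w=(1+\sigma)r',\qquad e=(1+\sigma)e'-\sigma r'.$$

By convexity,

$$h(w')-h(w)\le\sigma\big(h(v')-h(w')\big)=\sigma\big(\langle p',r'\rangle-\Gamma'\big)$$

and $f(w')-f(w)\le\sigma\langle\nabla f(u')+Qe',r'\rangle$. Adding these and using (12), we get

$$F(w')-F(w)\le-\sigma\Gamma'+\sigma\langle e',r'\rangle_Q-\tfrac\sigma{t'}\langle e'+r',r'\rangle_M.\tag{14}$$

Next, convexity of $h$ and $p\in\partial h(v)$ give

$$(1+\sigma)\Gamma'\le h(w)-h(v')-\langle p',w-v'\rangle\le\Gamma+\langle p'-p,v'-w\rangle .$$

Divide by $1+\sigma$, use $\Gamma\ge0$, and express $p'-p$ by (12). This yields

$$\Gamma'-\Gamma\le-\sigma\langle e',r'\rangle_Q-\tfrac1{t'}\langle e'+r',r'\rangle_M+\tfrac1t\langle e+r,r'\rangle_M.\tag{15}$$

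Finally, for $C\in\{Q,M\}$,

$$\tfrac12\|e'\|_C^2-\tfrac12\|e\|_C^2\le\langle e',e'-e\rangle_C=\sigma\langle e',r'\rangle_C-\sigma\|e'\|_C^2 .\tag{16}$$

Add (14), twice (15), (16) for $Q$, and (16) for $M$ divided by $t'$. The terms $\langle e',r'\rangle_Q$ cancel. Since $t\le t'$, we obtain

$$\begin{aligned}H'-H\le{}&-\sigma\Gamma'-\sigma\|e'\|_Q^2-\tfrac1{t'}\big[2\langle e',r'\rangle_M+(1+\sigma)\|r'\|_M^2+\sigma\|e'\|_M^2\big]\\&+\tfrac1t\big[2\langle e+r,r'\rangle_M-\|r\|_M^2\big].\end{aligned}$$

The last bracket is at most $2(1+\sigma)\langle e',r'\rangle_M+(1-2\sigma)\|r'\|_M^2$.

Write $t'/t=1+\rho$. By (11) and (13), $0\le\rho(1+\sigma)\le\sigma/4$. The terms in the metric $M$, multiplied by $t'$, are therefore at most

$$\begin{aligned}&\big(2\sigma+2\rho(1+\sigma)\big)\langle e',r'\rangle_M+\big(\rho(1-2\sigma)-3\sigma\big)\|r'\|_M^2-\sigma\|e'\|_M^2\\&\quad\le\sigma\big(\tfrac52\|e'\|_M\|r'\|_M-\tfrac{11}4\|r'\|_M^2-\|e'\|_M^2\big)\\&\quad\le-\tfrac\sigma2\big(\|r'\|_M^2+\tfrac12\|e'\|_M^2\big).\end{aligned}$$

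The last step uses $\frac52xy\le\frac34x^2+\frac94y^2$. Hence $H'-H\le-\frac\sigma2E'$. □

**Lemma 7** *The following statements hold.*

*(a) $H_0\le\min\{F_0-F^*,D^2/\eta\}$, and $F(w_k)\le F_0$ for all $k$.*

*(b) $H_k\le2E_k+\sqrt{3E_k/t_k}\,\|w_k-x^*\|$.*

*(c) If $H_k\le\phi_k$ for $k\ge0$ and $\phi_{k-1}\le(1+\sigma_k/2)\phi_k$ for $k\ge1$, then $F_{k+1}-F^*\le2\phi_k$.*

*Proof* For any $y$, bound $f(y)$ below by its tangent at $u_k$, and $h(y)$ by $h(v_k)+\langle p_k,y-v_k\rangle$. With (12), this gives

$$F(w_k)-F(y)\le\Gamma_k+\tfrac12\|e_k\|_Q^2-\langle e_k+r_k,w_k-y\rangle_M/t_k.\tag{17}$$

(a) For $k=0$, (17) reads $H_0\le F(y)-F^*-\langle u_0-x_0,x_0-y\rangle_M/\eta$. Take $y=x_0$ and $y=x^*$, noting that $u_0$, $x_0$ and $x^*$ lie in the initial level set. Lemma 6 then gives $F(w_k)-F^*\le H_k\le F_0-F^*$.

(b) Take $y=x^*$ in (17), and use $\|e_k+r_k\|_M^2\le3\big(\|r_k\|_M^2+\frac12\|e_k\|_M^2\big)\le3t_kE_k$.

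(c) By Line 5, $(1+\sigma_k)(F(u_k)-F^*)\le F(u_{k-1})-F^*+\sigma_kH_k$. Induction gives $F(u_k)-F^*\le2\phi_k$, and Lemma 5 applies. □

## 6 Convergence analysis

We now compare the two bounds. No attempt is made to optimize the numerical constants.

### 6.1 Convergence rate for convex case

**Theorem 2** *Suppose that $\bar\tau\ge1/L$, $\Lambda\ge1$ and $K\ge1$.*

*(a) There are a problem (2) with $n\le K^2+3K+1$ and a point $x_0\ne x^*$ such that every $(\bar\tau,\Lambda)$-admissible run from $x_0$ satisfies*

$$\min_{k\le K}F_k-F^*\ge\frac{LD^2}{504\,K\min\{K,\sqrt{L\bar\tau}\}}.$$

*(b) On every problem (2) and from every $x_0$, `LSCG` satisfies*

$$F_K-F^*\le\frac{320\,LD^2}{K\,s_{K-1}}.$$

*For $s_k:=\min\{a_k,\sqrt{L\bar\tau}\}$, its run is monotone and $(\bar\tau,1)$-admissible, and $s_{K-1}\ge\frac1{16}\min\{K,\sqrt{L\bar\tau}\}$. This proves (3).*

*Proof* (a) Put $S:=\min\{K,\sqrt{L\bar\tau}\}$, and apply Theorem 1 with $\kappa:=1+20KS\le21KS$. Then $\sqrt{\min\{L\bar\tau,\kappa\}}\le5S$, so (7) gives $q^{2K}\ge\exp(-1)$. For small $\varepsilon$, the gap remains at least $(F_0-F^*)/3$. Strong convexity gives $F_0-F^*\ge\ell D^2/8$, and $\ell\ge L/(21KS)$.

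(b) We may assume $D>0$. Let $\phi_k:=5D^2/(\eta a_ks_k)$. By (11) and (13), $\phi_{k-1}\le\big(1+\frac1{7a_k}\big)\phi_k$. We show by induction that $H_k\le\phi_k$; the case $k=0$ is Lemma 7(a).

Suppose that $H_{k-1}\le\phi_{k-1}$ but $H_k>\phi_k$. Lemma 6 and $\sigma_k\ge1/s_k$ give

$$E_k<\frac{2s_k}{7a_k}\,\phi_k\le\frac27\,\phi_k .$$

Since $\|w_k-x^*\|\le D$ and $t_k=\eta s_k^2$, Lemma 7(b) yields

$$H_k\le\Big(\tfrac47+\sqrt{\tfrac6{35}}\Big)\phi_k<\phi_k,$$

a contradiction. Lemma 7(c) now gives $F_K-F^*\le2\phi_{K-1}$, and $a_{K-1}\ge K/16$. The remaining claims follow from Lemma 5. □

**Corollary 1** *Let $0\le\gamma\le2$ and $\Lambda\ge1$. Among methods satisfying (A1) and (A2) whose shrinkage step-sizes at $x_k$ are at most $(k+1)^\gamma/L$, the optimal worst-case error on (2) is $\Theta(LD^2K^{-1-\gamma/2})$.*

*Proof* Use Theorem 2(a) with $\bar\tau=K^\gamma/L$, and Theorem 2(b) with $s_k=a_k^{\gamma/2}$. □

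*Remark 2* Fix $L$ and the parameters of `GSCG`. Theorem 2(a) shows that no change of $\beta_k$, of the two tests, or of the line search that keeps (A2) gives a bound $o(D^2/K)$ uniformly over problems. If $\omega\gamma_k$ in (6) is replaced by arbitrary numbers in $[0,1]$, then $\tau_k\le\tau_0+k\tau_{\max}$, and no uniform bound $o(D^2/K^{3/2})$ is possible.

### 6.2 Convergence rate for strongly convex case

For the upper bound, it suffices to assume the growth condition of [8, Eq. (52)] in the form

$$F(y)-F^*\ge\tfrac\ell2\|y-x^*\|^2\qquad\text{whenever }F(y)\le F_0.\tag{18}$$

It holds when $Q\succeq\ell I$.

**Theorem 3** *Suppose that $0<\ell<L$, $\bar\tau\ge1/L$, $\Lambda\ge1$ and $K\ge1$. Put $\kappa:=L/\ell$ and $\bar s:=\sqrt{\min\{L\bar\tau,\kappa\}}$.*

*(a) There are a problem (2) with $\ell I\preceq Q\preceq LI$ and a point $x_0\ne x^*$ such that every $(\bar\tau,\Lambda)$-admissible run from $x_0$ satisfies*

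$$\min_{k\le K}F_k-F^*\ge\tfrac12\exp\Big(-\frac{4\bar sK}{\kappa-1}\Big)(F_0-F^*).$$

*(b) On every problem (2) satisfying (18), `LSCG` with $s_k:=\min\{a_k,\bar s\}$ is monotone and $(\bar\tau,1)$-admissible, and*

$$F_K-F^*\le4\Big(1+\frac{\bar s}{32\kappa}\Big)^{-K}(F_0-F^*).$$

*Hence, for $\kappa\ge2$ and $\varepsilon\le\frac14$, the optimal worst-case number of iterations for reducing the gap by a factor $\varepsilon$ is*

$$\Theta\Big(\Big(\sqrt\kappa+\frac\kappa{\sqrt{L\bar\tau}}\Big)\log\frac1\varepsilon\Big).$$

*Proof* Part (a) follows from Theorem 1 and (7).

For (b), Lemma 7(a) and (18) give $\|w_k-x^*\|^2\le2H_k/\ell$. By Lemma 7(b),

$$H_k\le2E_k+\tfrac12H_k+\frac{3E_k}{\ell t_k}.$$

Since $\ell t_k=s_k^2/(2\kappa)\le\frac12$, it follows that $H_k\le8E_k/(\ell t_k)$. Lemma 6 and $\sigma_k\ge1/s_k$ now give $\big(1+\frac{s_k}{32\kappa}\big)H_k\le H_{k-1}$.

As $s_k/(32\kappa)\le\sigma_k/2$, Lemma 7(c) applies with

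$$\phi_k:=(F_0-F^*)\prod_{j=1}^k\Big(1+\frac{s_j}{32\kappa}\Big)^{-1}.$$

At least $K-16\bar s$ of the numbers $s_1,\dots,s_{K-1}$ equal $\bar s$. Finally, $2\big(1+\frac{\bar s}{32\kappa}\big)^{16\bar s}\le2\exp(\frac12)<4$. □

## 7 Conclusion

On $\ell_1$-regularized least squares problems, the worst-case speed of an admissible shrinkage method is governed by the square root of its largest step-size. Momentum and memory can deliver this gain, even with monotone function values, but cannot exceed it. The safeguard $\tau_{\max}$ therefore limits what any admissible modification of `GSCG` can guarantee.

The hard problems are badly scaled and depend on the horizon, so they do not exclude faster asymptotic convergence on a fixed problem. The optimal rate from the starting point $x_0=0$, and the sharp dependence on $\bar\tau$ for nonquadratic $f$, are not determined here.
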